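# Estimating Dynamic BLP Demand Backward in Time: Closed-Form Share Inversion When Consumers Exit after Purchase

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic versions of the Berry, Levinsohn and Pakes (1995) model are usually estimated by solving the market share equations numerically, in an inner loop or as constraints. We show that neither is needed in the single-market durable goods model of Dubé, Fox and Su (2008), where consumers belong to finitely many types of unknown sizes, buy at most once, and are not replaced. If one searches over the type composition at the end of the sample rather than at the start, one explicit backward pass returns every demand shock, and the estimator is unchanged. The same is true under perfect foresight. The pass preserves volume, so the Jacobian term in the likelihood equals the determinant of the derivative of the terminal composition with respect to the initial one. With two types and normal shocks in the Dubé–Fox–Su model, this term can be harmful. Dropping it recovers the shocks from a series of length $T$ with mean squared error $O_p(\log T/T)$, under mild bounds on utilities. Exact maximum likelihood, which keeps it, leaves the error bounded away from zero in regular stationary markets where one type leaves faster and the shocks are sufficiently correlated with shares.

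## 1 Introduction

The demand estimator of Berry, Levinsohn and Pakes (1995), hereafter BLP, recovers unobserved demand shocks by inverting a system of market share equations. The inversion is especially costly for durable goods. Eager consumers buy early and leave, so each period's system depends on the solutions for all earlier periods. Dubé, Fox and Su (2008), hereafter DFS, study such a model with finitely many consumer types. They compare a nested fixed-point algorithm (NFP) with a mathematical program with equilibrium constraints (MPEC), and they estimate by maximum likelihood, which also requires the Jacobian of the inversion. Both algorithms take the initial type composition as the unknown parameter. We ask what happens if the terminal composition is used instead.

Our first result is that the numerical inversion disappears. The composition of the consumers who did not buy in a period determines that period's shocks in closed form. The shocks then determine the composition one period earlier. The map from terminal to initial composition is a diffeomorphism, so nothing is lost. With $J$ products and $T$ periods, the $T$ inner loops of NFP and the $JT$ share constraints of MPEC are replaced by one explicit pass.

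Our second result concerns the Jacobian. The backward pass preserves volume. As a consequence, the Jacobian term in the likelihood is exactly the factor by which forward inversion expands volumes of errors in the type composition. It cancels from a Bayesian posterior written in terms of the terminal composition.

Our third result is statistical and assumes two types and normal shocks. The Jacobian term rewards parameter values at which forward inversion is unstable. Under an explicit correlation condition, this makes the exact maximum likelihood estimator fail in a long stationary series, although the model is correctly specified and the parameter space is compact. The estimator that omits the term recovers the shocks at a nearly parametric rate.

The closest computational work uses the fact that mean utilities are explicit once each type's probability of not buying is known. This identity underlies Kalouptsidi (2012), Fukasawa (2024) and Aguirregabiria, Liu and Luo (2026), and it is the first line of our recursion. In those papers the probabilities, or the equivalent value functions, must still be found as a fixed point. Doi (2022) and Chou and Derdenger (2025) avoid the usual inversion by using sales data disaggregated by type or group. Our observation is that, when buyers exit, the missing probabilities are contained in next period's state. No iteration and no extra data are then required.

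Solving from a terminal state is familiar as reverse shooting (Judd 1998). Backward residuals, and the difference between maximizing over and integrating out an initial value, are familiar from noninvertible moving averages (Breidt, Davis, Hsu and Rosenblatt 2006). We have not found either idea applied to share inversion. In static demand models the Jacobian is an essential part of the likelihood (Jiang, Manchanda and Rossi 2009; Baker and George 2026), so our third result reverses the usual advice.

Section 2 presents the model. Sections 3 to 5 give the three results in order. Proofs are in the appendix.

## 2 The Demand Model

There is one market, observed in periods $t=1,\dots,T$, with $J$ products and $R\ge2$ consumer types. A consumer who buys leaves for good, and nobody enters. Let $\lambda_t^r>0$ be the fraction of type $r$ among those present at the start of period $t$.

Let $u_{jt}^r+\xi_{jt}$ be type $r$'s mean utility from product $j$, net of the value of waiting, where $\xi_{jt}$ is the demand shock. With logit errors, the choice probabilities are

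$$s_{0t}^r=\frac{1}{1+\sum_{j=1}^J e^{u_{jt}^r+\xi_{jt}}},\qquad s_{jt}^r=e^{u_{jt}^r+\xi_{jt}}\,s_{0t}^r. \tag{1}$$

Shares among the remaining consumers, and the next period's composition, are

$$S_{jt}=\sum_r\lambda_t^r s_{jt}^r\quad(j=0,\dots,J),\qquad \lambda_{t+1}^r=\frac{\lambda_t^r s_{0t}^r}{S_{0t}}. \tag{2}$$

The researcher observes the shares, which are all positive. The unknowns are a parameter vector $\theta$ and the initial composition $\lambda_1$. We consider two specifications of utility.

**Specification A.** The $u_{jt}^r$ are functions of $\theta$ and observed covariates. This covers DFS, where $u_{jt}^r=\beta_j^r-\alpha^rp_{jt}-v_0^r(p_t)$. Their value of waiting $v_0^r$ solves a Bellman equation that involves neither the realized shocks nor $\lambda_1$.

**Specification B.** Consumers have perfect foresight and a common discount factor $\delta\in(0,1]$:

$$u_{jt}^r=\bar u_{jt}^r-\delta V_{t+1}^r,\qquad V_t^r=\log\Big(e^{\delta V_{t+1}^r}+\sum_j e^{\bar u_{jt}^r+\xi_{jt}}\Big). \tag{3}$$

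Here $\bar u_{jt}^r$ and the terminal values $V_{T+1}^r$ are functions of $\theta$ and observed covariates. Each period's shares now depend on both past and future shocks.

We use the coordinates $y_{jt}=\log(S_{jt}/S_{0t})$ for shares and $z_t^r=\log(\lambda_t^r/\lambda_t^R)$, $r<R$, for compositions.

## 3 Inverting the Shares without an Inner Loop

Fix $\theta$ and a terminal composition $\lambda_{T+1}$. For $t=T,T-1,\dots,1$, compute

$$\xi_{jt}=y_{jt}-\log\sum_r\lambda_{t+1}^r e^{u_{jt}^r}, \tag{4}$$

$$\lambda_t^r=S_{0t}\,\lambda_{t+1}^r\Big(1+\sum_j e^{u_{jt}^r+\xi_{jt}}\Big). \tag{5}$$

Under Specification B, also update $V_t^r$ by (3). Every quantity on the right is known when it is needed.

**Theorem 1.** *Under Specification A or B, fix $\theta$ and any positive shares.*

*(a) Shocks and compositions satisfy (1)–(2) if and only if they satisfy (4)–(5).*

*(b) The map $\lambda_{T+1}\mapsto\lambda_1$ defined by (4)–(5) is a diffeomorphism of the open simplex onto itself.*

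*Hence, when $\lambda_1$ is unrestricted, optimizing any criterion over $(\theta,\lambda_1)$ subject to the share equations gives the same estimates as optimizing over $(\theta,\lambda_{T+1})$ using (4)–(5).*

The pass costs $O(JRT)$ operations. This is the order of a single iteration of the BLP contraction on the full sample, and there is no inner tolerance to choose. Under Specification A the Bellman equation must still be solved for each $\theta$. Under Specification B the pass solves it too.

The initial composition is sometimes restricted, for instance when the types are equally weighted simulation draws. The $JT$ share equations then reduce to $R-1$ equations in $z_{T+1}$. By part (b), these have a unique solution and an everywhere nonsingular Jacobian.

## 4 The Jacobian of the Likelihood

If the stacked shocks $\xi$ have density $f_\theta$, then $y$ has density $f_\theta(\xi)\Lambda$, where

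$$\Lambda=1\Big/\det\frac{\partial y}{\partial\xi}\bigg|_{z_1}.$$

The density of the shares differs from this by a factor that is free of parameters. The matrix is $JT\times JT$, and under Specification B it is in general dense.

**Theorem 2.** *(a) Under Specification A or B, the map $(z_1,\xi)\mapsto(z_{T+1},y)$ is a diffeomorphism with Jacobian determinant one, and*

$$\Lambda=\det\frac{\partial z_{T+1}}{\partial z_1}\bigg|_{y}. \tag{6}$$

*(b) Under Specification A, $\Lambda=\prod_t\Lambda_t$, with*

$$\Lambda_t=\det\frac{\partial z_{t+1}}{\partial z_t}\bigg|_{y_t}=\frac{S_{0t}}{\det(I-\nabla\mathcal T_t)},$$

*where $\nabla\mathcal T_t$ is the derivative of the period-$t$ BLP contraction at its fixed point. Moreover,*

$$1\le\Lambda_t\le\frac{S_{0t}}{\prod_r s_{0t}^r}, \tag{7}$$

*and $\Lambda_t=1$ only if all types have the same utilities in period $t$.*

Part (b) links three objects that DFS treat separately: the speed of the contraction, the propagation of inner-loop error, and the likelihood Jacobian. With two types, a small error that NFP introduces into $z_t$ is multiplied by $\Lambda_t\cdots\Lambda_T\ge1$ by the end of the sample. The backward pass divides errors by the same factors.

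The upper bound in (7) telescopes to $\Lambda\le N/\prod_rN^r$. Here $N$ is the fraction of all consumers who have not bought by the end of the sample, and $N^r$ is that fraction for type $r$. The Jacobian term can therefore be large only if some type is heavily depleted, however large $J$ and $T$ are.

Part (a) also removes the Jacobian from Bayesian estimation. For a prior density $\pi(\theta,z_1)$, equation (6) gives $\Lambda\,dz_1=dz_{T+1}$. The exact posterior density of $(\theta,z_{T+1})$ is thus proportional to

$$\pi\big(\theta,z_1(\theta,z_{T+1})\big)\,f_\theta\big(\xi(\theta,z_{T+1})\big).$$

This expression involves no fixed point in the shares and no determinant. Maximum likelihood does not integrate over the composition, so it retains $\Lambda$.

## 5 Estimation from One Long Time Series

This section assumes Specification A and $R=2$. Given the covariates, the true shocks $\xi_t^0$ are i.i.d. $N(0,\tau_0^2I_J)$. Prices may be endogenous, as in DFS: one moves the conditional mean of the shock given the price innovations into $u$, and $\xi_t^0$ is the remainder.

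The parameter $\theta$ ranges over a compact set $\Theta\subset\mathbb R^{\dim\theta}$ containing the truth $\theta_0$. The scale $\tau(\theta)$ is a positive Lipschitz function with $\tau(\theta_0)=\tau_0$. Write $\mu_t=\lambda_t^1$ and $\mu=\mu_{T+1}$. The recursion and $\Lambda$ extend continuously to $\mu\in[0,1]$, with $\Lambda=1$ at the endpoints, so the maximizers below exist.

Let $\xi_t(\theta,\mu)$ be the output of (4)–(5), and let $\phi_\tau$ be the $N(0,\tau^2I_J)$ density. Define

$$\tilde\ell(\theta,\mu)=\sum_t\log\phi_{\tau(\theta)}\big(\xi_t(\theta,\mu)\big),\qquad \ell=\tilde\ell+\log\Lambda .$$

By Theorem 1, maximizing $\ell$ is exact maximum likelihood conditional on the covariates. Maximizing $\tilde\ell$ omits the Jacobian. It is least squares when $\tau$ is a free parameter that does not enter $u$.

We measure accuracy by

$$\mathcal E(\theta,\mu)=\sum_t|\xi_t(\theta,\mu)-\xi_t^0|^2,$$

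which is also the squared error in the fitted systematic part of $y$. Let $\ell_0=\sum_t\log\phi_{\tau_0}(\xi_t^0)$.

### 5.1 Dropping the Jacobian

**Theorem 3.** *Suppose that each $u_{jt}^r(\theta)$, $t\le T$, is bounded by $T$ in absolute value and is $T$-Lipschitz on $\Theta$, and that the true $z_1$ satisfies $|z_1|\le T$. There are positive constants $c,C,T_0$, depending only on $J$, $\Theta$ and $\tau(\cdot)$, with the following property. For $T\ge T_0$, with probability at least $1-2/T$, all $(\theta,\mu)$ satisfy*

$$\tilde\ell(\theta,\mu)-\ell_0\le C\log T-c\big[\mathcal E(\theta,\mu)+T(\tau(\theta)-\tau_0)^2\big]. \tag{8}$$

*On this event, every maximizer of $\tilde\ell$ has $\mathcal E+T(\hat\tau-\tau_0)^2\le(C/c)\log T$.*

The theorem needs no stationarity and no identification condition. It concerns the shocks and their scale, and makes no claim about the tastes of a type that has left the market.

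### 5.2 Keeping the Jacobian

Let $u_t^r=U(x_t;\beta^r,\gamma)$, where $x_t$ is the observed state. The parameter $\theta=(\beta^1,\beta^2,\gamma)$ ranges over $B\times B\times\Gamma$, and $\tau$ depends only on $\gamma$. Let $u_t^*$ and $S_t^*$ be the true utilities and purchase probabilities of type 2, both in $\mathbb R^J$. Let $\mathcal G_t$ be the $\sigma$-field generated by $(x_k,\xi_k^0)$, $k\ge t$.

**Assumption 1.** The process $x_t$ is stationary, ergodic and independent of the shocks. Each component of $U(x;\cdot)$ and its Lipschitz constant are bounded by $K(x)$, where $EK(x_t)<\infty$. For each $\theta$, the probability that $u_t^1=u_t^2$ is zero or one.

**Assumption 2.** At the truth, $\lambda_1$ is fixed and interior, and type 1 leaves faster: $E\log s_{0t}^1<E\log s_{0t}^2$.

**Assumption 3.** There are points $\beta(\varepsilon)\in B$, for all small $|\varepsilon|$, such that

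$$U(x_t;\beta(\varepsilon),\gamma_0)=u_t^*+\varepsilon\Delta_t+\varepsilon^2\tilde\Delta_t+O(\varepsilon^3)$$

uniformly in $x_t$, where $\Delta_t$ and $\tilde\Delta_t$ are bounded functions of $x_t$. The share contrast $m_t=\Delta_t'S_t^*$ has mean zero and satisfies $\sum_{n\ge1}\|E[m_0\mid\mathcal G_n]\|_{L^3}<\infty$. Its long-run variance $\nu$ is positive, and

$$\kappa=\frac{\operatorname{Cov}(\Delta_t'\xi_t^0,\;m_t)}{\sqrt{\nu\operatorname{Var}(\Delta_t'\xi_t^0)}}>\frac12. \tag{9}$$

With serially independent data, (9) says that some contrast of shares has correlation above one half with the same contrast of shocks.

**Theorem 4.** *Under Assumptions 1–3 there is $c>0$ such that, with probability tending to one, every maximizer $(\hat\theta,\hat\mu)$ of the exact likelihood $\ell$ satisfies*

$$\log\Lambda(\hat\theta,\hat\mu)\ge cT,\qquad \mathcal E(\hat\theta,\hat\mu)\ge cT,\qquad \frac1{JT}\sum_t|\xi_t(\hat\theta,\hat\mu)|^2\ge\tau_0^2+c .$$

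*In particular, suppose that $\tau$ is a free parameter that does not enter $U$ and ranges over an interval with $\tau_0$ in its interior. Then its maximum likelihood estimator is inconsistent, while the estimator that omits the Jacobian is consistent.*

The reason is that the surviving type can be split into two artificial types with slightly different brand preferences. Run backward, the model keeps both in the market and earns $\log\Lambda_t>0$ period after period. The split worsens the fit, but under (9) the reward exceeds the loss.

The theorem concerns the global maximizer. There $\partial z_1/\partial z_{T+1}$ is exponentially small, and we make no claim about what a local search over $\lambda_1$ returns.

DFS also estimate the price process. The proofs only compare the estimator with one point at which $\gamma=\gamma_0$. The asymptotic conclusions for both estimators therefore survive adding a price log-likelihood $P_T(\gamma)$ with $\sup P_T-P_T(\gamma_0)=O_p(1)$.

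### 5.3 An Example

Take $J\ge2$, linear utility, and normal prices that are independent across products and periods. The value of waiting is then a constant for each type, which we absorb into the product intercepts. Assumption 1 holds because utility is affine in prices. Assumption 2 holds if type 1 has higher net intercepts and the same price coefficient.

Let $\beta_0^2$ be interior to $B$, and perturb the intercepts in the direction

$$\Delta=(1/ES_{1t}^*,\;-1/ES_{2t}^*,\;0,\dots,0)'.$$

Then $m_t$ is i.i.d. with mean zero, so only (9) remains to be checked.

Suppose each $u_{jt}^*$ has variance $\omega^2$, and let the intercepts tend to $-\infty$. By dominated convergence, the ratios $S_{jt}^*/ES_{jt}^*$ converge in $L^2$ to independent lognormal variables with mean one. Hence $\nu\to2(e^{\tau_0^2+\omega^2}-1)$, and the covariance in (9) is $\tau_0^2(|\Delta_1|+|\Delta_2|)(1+o(1))$. It follows that

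$$\liminf\kappa^2\ge\frac{\tau_0^2}{2(e^{\tau_0^2+\omega^2}-1)}.$$

So Theorem 4 applies for all sufficiently small inside shares whenever $e^{\tau_0^2+\omega^2}<1+2\tau_0^2$.

DFS use a price coefficient of $-0.15$ and unit-variance demand and price shocks with correlation $0.5$. With serially independent prices, these values give $\tau_0^2=0.75$ and $\omega^2=0.35^2$. The condition holds, since $e^{0.8725}<2.4<2.5$.

## 6 Conclusions

When buyers exit and type sizes are estimated, the share inversion in dynamic BLP has a closed form in the terminal composition. This holds for any number of types and products, under the expectations of DFS or under perfect foresight. The likelihood Jacobian is the change of variables between the two ends of the sample. With two types and normal shocks, dropping it recovers the shocks, while keeping it can prevent their recovery.

The argument uses exit in an essential way. It does not cover repeat purchases as in Gowrisankaran and Rysman (2012). The statistical results use the fact that the two-type backward recursion is nonexpansive, and we have not extended them to three or more types.

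## A Proofs

Let $F(v)=\log(1+\sum_je^{v_j})$. Define

$$h_{jt}(z)=\log\sum_r\lambda^r(z)\,e^{u_{jt}^r},\qquad g_t^r(\xi)=F(u_t^r+\xi)-F(u_t^R+\xi),$$

where $\lambda(z)$ is the composition with coordinates $z$. Then (4)–(5) read

$$\xi_t=y_t-h_t(z_{t+1}),\qquad z_t=z_{t+1}+g_t(\xi_t). \tag{10}$$

### A.1 Proof of Theorem 1

**Part (a).** Suppose (1)–(2) hold. Then $\lambda_t^rs_{0t}^r=S_{0t}\lambda_{t+1}^r$, which is (5). Multiplying by $e^{u_{jt}^r+\xi_{jt}}$ and summing over $r$ gives (4).

Conversely, (5) says that $\lambda_t^rs_{0t}^r=S_{0t}\lambda_{t+1}^r$. Summing over $r$ gives the share equation for $j=0$. Multiplying by $e^{u_{jt}^r+\xi_{jt}}$, summing and using (4) gives the equation for product $j$. Adding all $J+1$ equations shows that $\lambda_t$ sums to one.

**Part (b).** We first show that, for fixed $z_1$, the map $\xi\mapsto y$ is a diffeomorphism with positive determinant. The argument is the usual convex duality; see Berry (1994) for the static result and Chiong, Galichon and Shum (2016) for duality in dynamic models.

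Under Specification B, let $\Psi(\xi)=\sum_r\lambda_1^rV_1^r$. The chain rule gives

$$\frac{\partial\Psi}{\partial\xi_{jt}}=\delta^{t-1}q_{jt},\qquad q_{jt}=S_{jt}\prod_{k<t}S_{0k}.$$

Let dots denote derivatives along a line in $\xi$. Then $\ddot V_t^r$ equals $\delta s_{0t}^r\ddot V_{t+1}^r$ plus the variance of $(\delta\dot V_{t+1}^r,\dot\xi_{1t},\dots,\dot\xi_{Jt})$ under type $r$'s choice probabilities. If $\ddot V_1^r=0$, all these variances vanish. Since $\dot V_{T+1}^r=0$, backward induction gives $\dot\xi=0$. So $\Psi$ has a positive definite Hessian.

Also $\Psi(\xi)\ge\max\{0,\max_{j,t}\delta^{t-1}\xi_{jt}\}-\text{const}$. For any positive $q$ with $\sum q_{jt}<1$, the function $\Psi-\sum\delta^{t-1}q_{jt}\xi_{jt}$ is therefore coercive and has a unique minimizer. Thus $\xi\mapsto q$ is a diffeomorphism onto the set of such $q$, with positive determinant. The maps $q\mapsto S\mapsto y$ are also diffeomorphisms with positive determinants. Under Specification A, apply the case $T=1$ to each period in turn.

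It follows that $(z_1,y)\mapsto(z_1,\xi)$ is a diffeomorphism with determinant $\Lambda>0$.

Next, (10) expresses $(z_{T+1},y)\mapsto(z_1,\xi)$ as a composition of $2T$ maps. Each translates one block of coordinates by a smooth function of the other blocks. This remains true under Specification B, where $u_t$ depends only on the already computed $\xi_{t+1},\dots,\xi_T$. Each such map is a diffeomorphism with determinant one.

Combining the two, $(z_1,y)\mapsto(z_{T+1},y)$ is a diffeomorphism with determinant $\Lambda$ that leaves $y$ fixed. This proves (b). ∎

### A.2 Proof of Theorem 2

The last two paragraphs prove part (a).

For (b), $\partial y/\partial\xi$ is block triangular, so $\Lambda$ is the product of its one-period values $\Lambda_t$. Part (a) with $T=1$ gives $\Lambda_t=\det(\partial z_{t+1}/\partial z_t)$.

Drop the index $t$, and let $S$ and $s^r$ be the $J$-vectors of inside shares. Set

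$$D=\frac{\partial S}{\partial\xi}=\sum_r\lambda^r\big(\operatorname{diag}s^r-s^rs^{r\prime}\big),\qquad H=\frac{\partial S}{\partial y}=\operatorname{diag}S-SS'.$$

Then $\Lambda_t=\det H/\det D$ and $\det H=\prod_{j=0}^JS_j$. The BLP contraction is $\mathcal T(\xi)=\xi+\log S-\log S(\xi)$, so $I-\nabla\mathcal T=(\operatorname{diag}S)^{-1}D$. This gives the stated formula.

We have $H=D+\sum_r\lambda^r(s^r-S)(s^r-S)'$ with $D$ positive definite. Hence $\Lambda_t\ge1$, with equality only if all $s^r$ coincide, that is, only if all $u^r$ coincide.

For the upper bound, Sylvester's determinant identity gives $\det(I-\nabla\mathcal T)=\det(I_R-G)$, where

$$G_{rk}=\sum_{j=1}^J\frac{s_j^rs_j^k\lambda^k}{S_j}\ge0 .$$

Row $r$ of $G$ sums to $1-s_0^r$. Ostrowski (1937) shows that a strictly diagonally dominant matrix $M$ has $|\det M|\ge\prod_r\big(|M_{rr}|-\sum_{k\ne r}|M_{rk}|\big)$. Therefore $\det(I_R-G)\ge\prod_rs_0^r$. ∎

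### A.3 Proof of Theorem 3

**Stability.** In the sup norm, $h_t$ is 1-Lipschitz in each of $z$ and $u$, and $g_t$ is 2-Lipschitz in each of $\xi$ and $u$. By Theorem 2, the step $z_{t+1}\mapsto z_t$ has derivative $1/\Lambda_t\in(0,1]$. Two runs of (10), the second marked with bars, therefore satisfy

$$|z_t-\bar z_t|\le|z_{T+1}-\bar z_{T+1}|+\sum_{k\ge t}\big(2|y_k-\bar y_k|_\infty+4|u_k-\bar u_k|_\infty\big). \tag{11}$$

Also $|g_t|\le|u_t^1-u_t^2|_\infty\le2T$.

**Artificial data.** The true terminal composition depends on all the shocks. To remove this dependence, define for each real $\zeta$

$$z_{t+1}^\zeta=\zeta+\sum_{k>t}g_k(\xi_k^0;\theta_0),\qquad y_t^\zeta=\xi_t^0+h_t(z_{t+1}^\zeta;\theta_0).$$

The observed data equal $y^\zeta$ at the true, random value of $z_{T+1}$. That value lies in $[-T^3,T^3]$ for $T\ge3$.

Fix $(\theta,z,\zeta)$ and run (10) on $y^\zeta$ from $z_{T+1}=z$. The residuals are $\xi_t^0+e_t$, where

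$$e_t=h_t(z_{t+1}^\zeta;\theta_0)-h_t(z_{t+1};\theta).$$

This error depends on the shocks only through $\xi_{t+1}^0,\dots,\xi_T^0$, and $|e_t|_\infty\le2T$.

**An exponential bound.** We use an affinity and union bound, as in Barron and Cover (1991). With $\tau=\tau(\theta)$ and $c_0=1/(8\max_\Theta\tau^2)$,

$$\int\sqrt{\phi_\tau(\xi+e)\phi_{\tau_0}(\xi)}\,d\xi=\Big(\frac{2\tau\tau_0}{\tau^2+\tau_0^2}\Big)^{J/2}\exp\Big(-\frac{|e|^2}{4(\tau^2+\tau_0^2)}\Big)\le e^{-c_0(|e|^2+(\tau-\tau_0)^2)}.$$

Define

$$X(\theta,z,\zeta)=\sum_t\Big[\tfrac12\log\frac{\phi_\tau(\xi_t^0+e_t)}{\phi_{\tau_0}(\xi_t^0)}+c_0\big(|e_t|^2+(\tau-\tau_0)^2\big)\Big].$$

Integrating over $\xi_1^0$, then $\xi_2^0$, and so on, gives $Ee^X\le1$.

**Uniformity.** For large $T$, the event $\max_t|\xi_t^0|_\infty\le T$ has probability at least $1-1/T$. By (11), $e_t$ is $O(T^2)$-Lipschitz in $(\theta,z,\zeta)$. So $X$ is $O(T^4)$-Lipschitz on this event.

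Cover $\Theta\times[-T^3,T^3]^2$ by a net of mesh $T^{-4}$, which has polynomially many points. By Markov's inequality and a union bound, $X\le C'\log T$ on the net with probability at least $1-1/T$. On the intersection of the two events, the bound extends to the whole set with a larger $C'$.

If $|z|\ge T^3$, including $z=\pm\infty$, every $z_t$ has the sign of $z$ and $|z_t|\ge T^3-2T^2$. Each $h_{jt}$ is then within $\exp(2T+2T^2-T^3)$ of its limit. So for large $T$, replacing $z$ by $\pm T^3$ changes $X$ by at most one.

Setting $\zeta$ equal to the true $z_{T+1}$ gives (8). The last claim follows because $\tilde\ell=\ell_0$ at the true parameters. ∎

### A.4 Proof of Theorem 4

By Assumption 1, $K(x_t)=o(t)$ almost surely. So Theorem 3 applies, conditionally on the covariates, for all large $T$.

Let $y_t^*=u_t^*+\xi_t^0$. By Assumption 2 and the ergodic theorem, the true $z_t$ satisfies $z_t/t\to-Eg_t<0$. At the truth, $|y_t-y_t^*|_\infty\le\exp(z_{t+1}+2K(x_t))$. Hence $y_t-y_t^*$ decays exponentially almost surely.

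**Step 1: a false parameter beats $\ell_0$ by an amount of order $T$.**

Take $\theta_\varepsilon=(\beta(\varepsilon),\beta(-\varepsilon),\gamma_0)$ and $\mu=1/2$. Differentiating (10) gives

$$\log\Lambda_t\ge1-1/\Lambda_t=(s_t^1-s_t^2)'\,\partial h_t/\partial z.$$

Thus $\ell\ge\ell^-$, where $\ell^-=\tilde\ell+\sum_t(1-1/\Lambda_t)$.

By (11), replacing $y$ by $y^*$ changes $z_t$ by an amount that is exponentially small in $t$, uniformly in $T$. At $\theta_\varepsilon$ the differences $u_t^r-u_t^*$ are bounded, and $\xi_t^0=o(t)$. So the replacement changes $\ell^-$ by $O(1)$ almost surely, and we use the data $y^*$ for the rest of this step.

Put $w_t=2\mu_t-1=\tanh(z_t/2)$ and $a_t=\Delta_t'\nabla^2F(y_t^*)\Delta_t$. Direct expansion gives

$$h_t=u_t^*+\varepsilon w_{t+1}\Delta_t+O(\varepsilon^2),\qquad \frac{\partial h_t}{\partial z}=\frac\varepsilon2(1-w_{t+1}^2)\Delta_t+O(\varepsilon^2).$$

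The two vectors $u_t^r+\xi_t$ have midpoint $y_t^*-\varepsilon w_{t+1}\Delta_t+O(\varepsilon^2)$ and half-difference $\varepsilon\Delta_t+O(\varepsilon^3)$. The derivatives of $F$ are bounded. Therefore, with nonrandom constants that do not depend on $t$ or $T$,

$$e_t:=\xi_t-\xi_t^0=-\varepsilon w_{t+1}\Delta_t+O(\varepsilon^2),$$

$$1-1/\Lambda_t=\varepsilon^2(1-w_{t+1}^2)a_t+O(\varepsilon^3),$$

$$(z_t-z_{t+1})/2=\varepsilon m_t-\varepsilon^2w_{t+1}a_t+O(\varepsilon^3). \tag{12}$$

Let $\langle\cdot\rangle$ denote the average over $t\le T$, and set $W=\langle w_{t+1}^2\rangle$. Below, $o_p(1)$ refers to $T\to\infty$ at fixed $\varepsilon$, and $o_\varepsilon(1)$ is a nonrandom quantity that vanishes as $\varepsilon\to0$.

For any integrable stationary ergodic sequence $b_t$,

$$\langle w_{t+1}^2b_t\rangle=W\,Eb_t+o_\varepsilon(1)+o_p(1). \tag{13}$$

To see this, center $b_t$ and replace it by its moving average of length $n=\lceil\varepsilon^{-1/2}\rceil$. Since $|w_t-w_{t+1}|=O(\varepsilon)$, the replacement changes the left side by $O(n\varepsilon)+o_p(1)$. What remains is at most $E|n^{-1}\sum_{i=1}^n(b_i-Eb_i)|+o_p(1)$ in absolute value. That expectation vanishes as $n\to\infty$, which proves (13).

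The error $e_t$ is bounded and depends only on the covariates and later shocks. The terms $e_t'\xi_t^0$ are therefore uncorrelated with mean zero, and $\langle e_t'\xi_t^0\rangle=o_p(1)$. Writing $a=Ea_t$, we obtain

$$\frac{\ell^--\ell_0}{T}=\varepsilon^2\Big[(1-W)a-\frac{W\,E|\Delta_t|^2}{2\tau_0^2}+o_\varepsilon(1)\Big]+o_p(1). \tag{14}$$

It remains to bound $W$. Following Gordin (1969), set

$$k_t=-\sum_{n\ge1}E[m_{t-n}\mid\mathcal G_t],\qquad d_t=m_t-k_t+k_{t+1}.$$

Both sequences are stationary and in $L^3$. They satisfy $E[d_t\mid\mathcal G_{t+1}]=0$ and $Ed_t^2=\nu$.

The variable $\eta_t=z_t/2-\varepsilon k_t$ is $\mathcal G_t$-measurable. By (12),

$$\eta_t-\eta_{t+1}=\varepsilon d_t-\varepsilon^2w_{t+1}a_t+O(\varepsilon^3).$$

Since $|\tanh\eta_{t+1}-w_{t+1}|\le\varepsilon|k_{t+1}|$, Taylor's formula gives

$$\begin{aligned}\log\cosh\eta_t-\log\cosh\eta_{t+1}={}&\varepsilon d_t\tanh\eta_{t+1}+\varepsilon^2\big[\tfrac12(1-w_{t+1}^2)d_t^2-w_{t+1}^2a_t\big]\\&+O\big(\varepsilon^3(1+|d_t|^3+|k_{t+1}|^3)\big).\end{aligned}$$

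Sum over $t$. The left side telescopes, and it is at least $-\varepsilon|k_{T+1}|$ because $z_{T+1}=0$. The first terms on the right are reverse martingale differences, whose sum is $o_p(T)$. Applying (13) gives $Wa-(1-W)\nu/2\le o_\varepsilon(1)+o_p(1)$, so

$$W\le\frac{\nu}{2a+\nu}+o_\varepsilon(1)+o_p(1).$$

Gaussian integration by parts gives $\operatorname{Cov}(\Delta_t'\xi_t^0,m_t)=\tau_0^2a$. Hence $\kappa^2=\tau_0^2a^2/(\nu E|\Delta_t|^2)$. The bracket in (14) is decreasing in $W$, so up to $o_\varepsilon(1)+o_p(1)$ it is at least

$$\frac{\nu\,E|\Delta_t|^2\,(4\kappa^2-1)}{2\tau_0^2(2a+\nu)}>0 .$$

Fix $\varepsilon$ small enough. Then there is $c_1>0$ such that $\ell(\theta_\varepsilon,1/2)\ge\ell_0+c_1T$ with probability tending to one.

**Step 2: a large Jacobian forces a large error.**

We claim that for every $b>0$ there is a constant $A$ such that, almost surely for all large $T$,

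$$\log\Lambda(\theta,\mu)\le A\,\mathcal E(\theta,\mu)+2bT\qquad\text{for all }(\theta,\mu). \tag{15}$$

The argument is a compactness argument in the style of Wald (1949).

We first need an envelope. For $j=0,\dots,J$, we have $s_{jt}^r\ge e^{-4K(x_t)}S_{jt}$. A variance is a minimum of mean squared deviations, so in the notation of A.2, $D\succeq e^{-4K(x_t)}H$. Thus $0\le\log\Lambda_t\le4JK(x_t)$.

Regard $\Lambda_t$ and $\mu_t$ as continuous functions of $(\theta,\mu_{t+1},y_t)$, and $h_t$ as a function of the weight. Define

$$\rho_t=|h_t(\mu_{t+1})-u_t^*|^2+|h_{t-1}(\mu_t)-u_{t-1}^*|^2.$$

Fix $\bar\theta\in\Theta$. Let $Q_t^n$ be the supremum of $(\log\Lambda_t-n\rho_t)^+$ over

$$|\theta-\bar\theta|\le1/n,\qquad \mu_{t+1}\in[0,1],\qquad |y_t-y_t^*|\le1/n .$$

This sequence is stationary and ergodic in $t$, decreasing in $n$, and bounded by $4JK(x_t)$.

Suppose $\lim_nQ_t^n>0$. By compactness, some $\mu_{t+1}$ gives $\rho_t=0$ and $\Lambda_t>1$ at $(\bar\theta,y_t^*)$. We show that this event has probability zero.

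By Assumption 1 there are two cases. If the two types at $\bar\theta$ have equal utilities almost surely, then $\Lambda_t=1$. Otherwise their utilities differ almost surely in both periods $t-1$ and $t$, so $h_{t-1}$ and $h_t$ are one-to-one in the weight. Then $\rho_t=0$ determines $\mu_t$ and $\mu_{t+1}$ from $(x_{t-1},x_t)$, and $\Lambda_t>1$ requires $0<\mu_{t+1}<1$. But (4)–(5) give

$$\mu_t-\mu_{t+1}=\mu_{t+1}(1-\mu_{t+1})\sum_jS_{jt}^*\,\frac{e^{u_{jt}^1}-e^{u_{jt}^2}}{\mu_{t+1}e^{u_{jt}^1}+(1-\mu_{t+1})e^{u_{jt}^2}} .$$

At least one coefficient is nonzero, so $S_t^*$ lies on a hyperplane determined by the covariates. Given the covariates, $S_t^*$ has a density. The event therefore has probability zero.

By dominated convergence, $EQ_t^n\to0$. Cover $\Theta$ by finitely many balls, with centers $\bar\theta_i$ and radii $1/n_i$, for which $EQ_t^{n_i}<b$.

Along any run of the recursion on the observed data,

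$$h_t(\mu_{t+1})-u_t^*=(y_t-y_t^*)-(\xi_t-\xi_t^0).$$

Hence $\sum_{t\ge2}\rho_t\le4\mathcal E+O(1)$. Since $y_t-y_t^*\to0$, every $\theta$ in ball $i$ and every $\mu$ satisfy

$$\log\Lambda\le4n_i\,\mathcal E+\sum_{t\ge2}Q_t^{n_i}+O(1),$$

where the last term does not depend on $(\theta,\mu)$ or $T$. The ergodic theorem gives (15) with $A=4\max_in_i$.

**Step 3: conclusion.**

Each statement in this step holds with probability tending to one. By Step 1, $\ell(\hat\theta,\hat\mu)\ge\ell_0+c_1T$. By (8), $\tilde\ell(\hat\theta,\hat\mu)\le\ell_0+C\log T$. So $\log\Lambda(\hat\theta,\hat\mu)\ge c_1T/2$. Taking $b=c_1/8$ in (15) gives $\mathcal E(\hat\theta,\hat\mu)\ge c_1T/(4A)$.

Now apply Theorem 3 to the same utilities with the scale function replaced by the constant $\tau_0$. It yields

$$\sum_t|\xi_t(\hat\theta,\hat\mu)|^2-\sum_t|\xi_t^0|^2\ge2\tau_0^2\big(c\,\mathcal E(\hat\theta,\hat\mu)-C\log T\big).$$

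The law of large numbers gives the third inequality of the theorem.

Finally, if $\tau$ is free and does not enter $U$, then $\hat\tau^2$ is the mean squared residual, truncated to its permitted interval. It therefore stays above $\tau_0^2$ by a positive constant. Consistency of the estimator that omits the Jacobian follows from Theorem 3. ∎
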